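\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}
\title{Approximate Cholesky factors of linear size for the augmented Lagrangian block of three-dimensional Stokes and Stokes-Darcy systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Augmented Lagrangian preconditioners require solves with the block $A_{22}+\gamma B^TQ^{-1}B$, whose incomplete Cholesky factors have been observed to fill in superlinearly. We prove that such fill-in can be avoided. We consider Lagrange elements satisfying a macroelement condition on quasi-uniform meshes of a 3D Lipschitz polyhedron, with a no-slip condition on part, but not all, of the boundary. We construct an ordering of the $m$ nodal velocity unknowns and a triangular matrix $L_\gamma$ with $O(m)$ nonzeros such that $L_\gamma L_\gamma^T$ is spectrally equivalent to the augmented block, uniformly in the mesh size and in $\gamma\ge0$. The factor is obtained in $O(m)$ operations by an explicit geometric construction, rather than by dropping entries. For fixed physical parameters it yields a preconditioner for the coupled Stokes-Darcy system that is uniform in the mesh size and in $\gamma$ and needs no inner iterations.
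\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
Mixed finite element methods for coupled Stokes-Darcy flow \cite{Cai} lead to linear systems of order $n+m+p$ with coefficient matrix
\begin{equation}\label{sys}
\mathcal A=\begin{bmatrix}A_{11}&A_{12}&0\\-A_{12}^T&A_{22}&B^T\\0&B&0\end{bmatrix}.
\end{equation}
The Darcy block $A_{11}$ and the viscous block $A_{22}$ are symmetric positive definite (SPD), and $B$ is the discrete divergence. The augmented Lagrangian approach passes to an equivalent system whose matrix $\bar{\mathcal A}$ has
\[
A_\gamma=A_{22}+\gamma B^TQ^{-1}B
\]
in place of $A_{22}$, where $Q$ approximates the pressure mass matrix $M_p$. A large $\gamma$ speeds up the outer iteration, but makes the systems with $A_\gamma$ harder to solve.

Beik and Benzi \cite{BB22} preconditioned these systems with incomplete Cholesky factors of $A_\gamma$ and observed superlinear fill-in. For this reason they proposed in \cite{BB23} a preconditioner that never forms $A_\gamma$ and iterates on a stabilized Stokes system instead. Its inner iteration counts grow under mesh refinement, and scalability was left for future work. The preconditioners of \cite{BF} are also designed to avoid forming $A_\gamma$. This raises a basic question: is superlinear fill-in forced by the matrix $A_\gamma$, or is it due to the way the factor is computed?

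We show that it is not forced. For the 3D discretizations specified in section \ref{sec2} (quasi-uniform meshes, a macroelement condition, and a no-slip condition on a proper part of the boundary), there is a triangular $L_\gamma$ with $O(m)$ nonzeros for which the condition number of $L_\gamma^{-1}A_\gamma L_\gamma^{-T}$ is bounded independently of the mesh size $h$ and of $\gamma$. The factor acts on the original nodal unknowns, its pattern does not depend on $\gamma$, and its set-up takes $O(m)$ operations. All of these orders are optimal. By comparison, the exact factor under nested dissection has of order $m^{4/3}$ nonzeros.

The closest earlier result is due to Lee, Peng and Spielman \cite{LPS}, who obtained factors of linear size, in polynomial time, for diagonally dominant matrices; a block version is given in \cite{KLPSS}. Their proofs use the fact that diagonal dominance survives elimination. Applied to a Laplacian equivalent to $A_{22}$, they give a condition number $O(1+\gamma)$ for $A_\gamma$. Sch\"afer, Sullivan and Owhadi \cite{SSO} proved nearly linear fill-in for elliptic operators in a multiresolution basis, with constants depending on the ellipticity ratio, which here grows with $\gamma$. Wubs and Thies \cite{WT} gave a constraint-preserving two-level incomplete factorization for staggered grids. There are also $\gamma$-robust solvers of other kinds: multigrid for particular elements on nested meshes \cite{Sch,BO,FMW}, and block preconditioned iterations on the mixed form \cite{ESW}. We know of no earlier $\gamma$-robust triangular factor of $A_\gamma$ of linear or nearly linear size in three dimensions.

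The construction builds on two classical ideas. One is Yserentant's hierarchical basis \cite{Ys}, whose link with incomplete factorization is discussed in \cite{BX}. We make it stable in 3D by replacing point values with least squares fits. The other is Bogovskii's right inverse of the divergence \cite{Bog}, whose kernel is supported in cones. We choose one ordering in which the hierarchical basis and a discrete right inverse are both triangular.

Section \ref{sec2} contains the main theorem and its proof. It is applied to the coupled system in section \ref{sec3}, and section \ref{sec4} discusses the scope of the result.\\

\noindent\textbf{Notations.} We write $X\lesssim Y$ if $X\le CY$, and $X\simeq Y$ if $X\lesssim Y\lesssim X$. For symmetric matrices these relations and $\preccurlyeq$ refer to the quadratic forms. Constants, including those implied by $O(\cdot)$ and the word ``bounded'', depend only on the geometry, the polynomial degrees, the quasi-uniformity of the mesh and the constants in the stated hypotheses. They never depend on $h$ or $\gamma$. The Euclidean norm is $\|\cdot\|$, and $\|f\|_M^2=f^TMf$ for an SPD matrix $M$. For a set $G$ of nodes, $\|v\|_G^2=\sum_{y\in G}|v(y)|^2$. Finally, $|v|_1=\|\nabla v\|_{L^2(\Omega)}$, $\chi_K$ is an indicator function, and $\Bl(x,t)$ is an open ball. Operation counts refer to exact arithmetic, including square roots and integer parts.

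\section{Main results}\label{sec2}
Let $\Omega\subset\R^3$ be a bounded, connected Lipschitz polyhedron. Let $\Gamma_D$ be a nonempty finite union of closed polygons in $\partial\Omega$, and suppose that $\Gamma=\partial\Omega\setminus\Gamma_D$ is nonempty. In the Stokes-Darcy problem $\Omega$ is the free-flow region and $\Gamma$ contains the interface.

We use conforming quasi-uniform meshes of tetrahedra, or of parallelepipeds, that resolve $\Gamma_D$. Elements are closed sets. The space $V_h$ consists of the continuous Lagrange vector fields of a fixed degree that vanish on $\Gamma_D$, and we identify $u\in V_h$ with its $m$ nodal values. The pressures are piecewise polynomials of a fixed degree, continuous or not, with a Lagrange basis $\psi_1,\dots,\psi_p$. Thus $\sum_a\psi_a=1$. The sign of $B$ is immaterial, and we put $(Bu)_a=\int_\Omega\psi_a\dv u$ for any Lipschitz field $u$.

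For a union $U$ of elements, let $P(U)$ be the set of indices $a$ such that $\psi_a\not\equiv0$ in the interior of $U$. Call $U$ \emph{solvable} with constant $C$ if every $f\in\R^p$ that is supported in $P(U)$ and has $\sum_af_a=0$ equals $Bv$ for some $v\in V_h$ supported in $U$ with $|v|_1\le C\|f\|_{M_p^{-1}}$. We assume the following.
\begin{itemize}
\item[(A1)] $u^TA_{22}u\simeq|u|_1^2$ and $Q\simeq M_p$.
\item[(A2)] Every element $T$ lies in a set $\omega_T$ of diameter $O(h)$ that is solvable with a bounded constant. If $T$ and $T'$ share a face, then $P(\omega_T)\cap P(\omega_{T'})\neq\emptyset$.
\end{itemize}

\begin{theorem}\label{main}
In this setting, assume {\rm(A1)} and {\rm(A2)}, and let $h$ be sufficiently small. There are an ordering of the velocity unknowns and a lower triangular pattern with $O(m)$ entries such that, for every $\gamma\ge0$, some matrix $L_\gamma$ with this pattern satisfies
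\begin{equation}\label{equiv}
L_\gamma L_\gamma^T\simeq A_{22}+\gamma B^TQ^{-1}B .
\end{equation}
The ordering and $L_\gamma$ can be computed from the mesh in $O(m)$ operations. Moreover, $B$ has a right inverse $R$ with $|Rf|_1\lesssim\|f\|_{Q^{-1}}$ that can be set up and applied in $O(m)$ operations.
\end{theorem}

For the remaining values of $h$ the order $m$ is bounded, so the exact Cholesky factor gives \eqref{equiv}.

\begin{remark}
Assumption (A2) is a form of Stenberg's macroelement condition \cite{St}, and its last part is automatic for continuous pressures. It holds for the Taylor-Hood pair $P_2$-$P_1$, and for $Q_2$-$Q_1$ on rectangular meshes, if each element $T$ has an interior vertex $z$. Take for $\omega_T$ the union of the elements containing $z$, and let $q$ be a pressure. For $P_2$-$P_1$ put $v=-\sum_eb_e(t_e\cdot\nabla q)t_e$, summed over the edges at $z$, with edge bubbles $b_e$ and unit tangents $t_e$. For $Q_2$-$Q_1$ put $v_i=-b_i\partial_iq$, where $b_i$ is the product of the interval bubbles in $x_i$ with the hat functions of $z$ in the other two variables. In both cases $\int q\dv v\gtrsim\|\nabla q\|^2_{L^2(\omega_T)}$ and $|v|_1\lesssim h^{-1}\|\nabla q\|_{L^2(\omega_T)}$. Solvability follows from Poincar\'e's inequality and duality.
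\end{remark}

A dilation multiplies $|u|_1^2$ and $u^TB^TM_p^{-1}Bu$ by the same factor. For the rest of this section we therefore dilate $\Omega$ so that the largest element diameter is $1$. Then $N=\diam\Omega$ is large, and
\[
m\simeq N^3,\qquad M_p\simeq I,\qquad \|Bu\|\lesssim|u|_1\lesssim\|u\|\quad(u\in V_h).
\]
The theorem reduces to the following statement, in which $\gamma$ does not appear.

\begin{proposition}\label{prop}
There are matrices $H\in\R^{m\times m}$ and $E\in\R^{m\times p}$ and an ordering such that:
\begin{enumerate}[\rm(i)]
\item $\|Hu\|\simeq|u|_1$ for $u\in V_h$;
\item $BH^{-1}E=I$ and $\|E\|\lesssim1$;
\item $H$ is upper triangular, and $EB$ is block upper triangular with diagonal blocks of bounded size;
\item $H$ and $EB$ have $O(m)$ nonzeros, and $O(m)$ operations suffice to compute them and the ordering, and to apply $E$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
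Put $R=H^{-1}E$. Then $BR=I$ and $|Rf|_1\lesssim\|f\|$, and $R$ is applied by a product with $E$ and one back substitution. Define
\begin{equation}\label{Hg}
H_\gamma=H+\sqrt\gamma\,EB=H(I+\sqrt\gamma\,RB).
\end{equation}
Let $w=u+\sqrt\gamma\,RBu$, so that $\|H_\gamma u\|\simeq|w|_1\lesssim|u|_1+\sqrt\gamma\|Bu\|$. Conversely, $Bw=(1+\sqrt\gamma)Bu$. Hence $\sqrt\gamma\|Bu\|\lesssim|w|_1$, and then $|u|_1\lesssim|w|_1$. Therefore
\[
\|H_\gamma u\|^2\simeq|u|_1^2+\gamma\|Bu\|^2 .
\]
QR factorizations of the diagonal blocks of $H_\gamma$ give a block diagonal orthogonal matrix $O_\gamma$ such that $L_\gamma^T=O_\gamma H_\gamma$ is upper triangular. Each row of $L_\gamma^T$ combines boundedly many rows of $H$ and $EB$, namely those in its block. This gives the pattern and the operation count. After the dilation is undone, which multiplies $L_\gamma$ by a scalar, (A1) yields \eqref{equiv}.
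\end{proof}

The rest of the section proves Proposition \ref{prop}.

\subsection{Local constructions}
\begin{lemma}\label{patch}
Let $\Sigma$ be a set of diameter at most $\delta$ that meets $\bar\Omega$. The elements meeting $\Sigma$ lie in a solvable set $U$, called a patch for $\Sigma$, whose diameter and constant are bounded in terms of $\delta$. If $\Sigma$ meets $\Gamma$, then $U$ can be chosen so that the condition $\sum_af_a=0$ is not needed.
\end{lemma}

\begin{proof}
Two points of a Lipschitz domain are joined in it by a path whose length is comparable to their distance, and the path may be taken to avoid mesh edges. So the elements meeting $\Sigma$ belong to a face-connected family of bounded size. Let $U$ be the union of the $\omega_T$ over this family. The union of two solvable sets with a common pressure index is solvable, because that index can be used to split $f$ into two parts of sum zero. Hence $U$ is solvable by (A2).

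If $\Sigma$ meets $\Gamma$, there is a boundary vertex at bounded distance whose elements meet $\partial\Omega$ only in one flat part of $\Gamma$. Its hat function times the outer normal is a field $v\in V_h$ with $\sum_a(Bv)_a\simeq1$. Add $\supp v$ to $\Sigma$ before forming $U$, and subtract a multiple of $Bv$ from $f$.
\end{proof}

On a patch we always take the solution of least norm, which is linear in $f$. We use patches to build a local Fortin operator. Let $g$ be a Lipschitz field vanishing on $\Gamma_D$, and let $I_hg$ be its nodal interpolant. For a mesh vertex $z$ with hat function $\eta_z$, the vector $B(\eta_z(g-I_hg))$ has sum zero unless $\supp\eta_z$ meets $\Gamma$. It therefore equals $Bv_z$ with $v_z$ supported in a patch for $\supp\eta_z$. Put $\F g=I_hg+\sum_zv_z$. There is a constant $r\ge1$ such that, at each node $y$, the value $(\F g)(y)$ depends only on $g$ in $\bar\Omega\cap\Bl(y,r)$, and
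\begin{equation}\label{fortin}
B\F g=Bg,\qquad|(\F g-g)(y)|\lesssim\|\nabla g\|_{L^\infty(\Omega\cap\Bl(y,r))}.
\end{equation}

Next, let $y$ be a node with $\dist(y,\partial\Omega)>4r$, and let $c\in\R^3$. Take a $C^2$ tensor-product spline $\theta$ that equals $1$ on $\Bl(0,r)$ and is supported in $\Bl(0,2r)$. Let $\zeta_y(c)$ be the image under $\F$ of $\operatorname{curl}\bigl(\tfrac12\theta(x-y)\,c\times(x-y)\bigr)$. By \eqref{fortin},
\begin{equation}\label{bubble}
B\zeta_y(c)=0,\qquad\zeta_y(c)(y)=c,\qquad\supp\zeta_y(c)\subset\overline{\Bl(y,4r)},\qquad\|\zeta_y(c)\|\lesssim|c|.
\end{equation}

\subsection{The matrix $H$}
Put $\rho_j=8^j$, and call the cubes $\rho_j(k+[0,1)^3)$, $k\in\mathbb Z^3$, the \emph{$j$-cubes}. Let $\mathcal K_j$ consist of those whose closure lies in $\Omega$. We use the levels $j_0\le j\le J$, where $J$ is the largest integer with $\rho_J\le\varepsilon N$. Here $j_0$ is a large constant and $\varepsilon$ a small one. As $N$ is large, $J>j_0$.

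Let $S_j$ be the space of compactly supported continuous vector fields on $\R^3$ that are triquadratic on each $j$-cube. Let $\phi_{j,\nu}$ be the scalar Lagrange basis functions, indexed by their nodes $\nu$. The support of $\phi_{j,\nu}$ is the union of the closed $j$-cubes containing $\nu$, so
\begin{equation}\label{nest}
\phi_{j+1,\nu'}(\nu)\ne0\quad\Longrightarrow\quad\supp\phi_{j,\nu}\subset\supp\phi_{j+1,\nu'}.
\end{equation}
Let $\mathcal N_j$ be the set of $\nu$ for which $\supp\phi_{j,\nu}$ meets $\bar\Omega$ but not $\Gamma_D$. We regard the sets $\mathcal N_j$ as disjoint. By the interior cone property, for small $\varepsilon$ we can assign to each $\nu\in\mathcal N_j$ a cube $K(\nu)\in\mathcal K_j$ with
\begin{equation}\label{C0}
\diam\bigl(K(\nu)\cup\supp\phi_{j,\nu}\bigr)\le C_0\rho_j,
\end{equation}
where the integer $C_0\ge2$ depends only on the shape of $\Omega$. For $K\in\mathcal K_j$, let $K^*$ be the concentric cube of side $(20C_0+1)\rho_j$.

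Divide each $K\in\mathcal K_j$ into $\rho_j$ subcubes of side $4^j$, and choose a velocity node within distance $1$ of the center of each subcube. These nodes form the set $G_K$. The nodes in $G=\bigcup_j\bigcup_{K\in\mathcal K_j}G_K$ are called \emph{coarse}, and all other nodes are called \emph{fine}. Two different centers, of levels $j\le k$, are at least $4^j/2$ apart, since for $k>j$ the second lies in $4^j\mathbb Z^3$. For large $j_0$ the coarse nodes are thus far from each other and from $\partial\Omega$. By \eqref{bubble}, the local operator
\[
Zv=v-\sum_{y\in G}\zeta_y(v(y))
\]
then satisfies $\|Z\|\lesssim1$, $BZ=B$, and $Zv=0$ on $G$.

For the $\nu\in\mathcal N_j$ choose distinct \emph{control nodes} $y_\nu\in G_{K(\nu)}$. Their number in a cube is bounded in terms of $C_0$. The other coarse nodes are \emph{sample nodes}, and those in $G_K$ form the set $G_K'$. Let $\pi_Ku$ be the affine least squares fit to $u$ on $G_K'$. By convergence of Riemann sums, for large $j_0$ every affine field $\alpha$ satisfies $\|\alpha\|_{G_K'}^2\gtrsim\rho_j\|\alpha\|^2_{L^\infty(K)}$. Hence
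\begin{equation}\label{ls}
\|\pi_Ku\|_{L^\infty(K^*)}\lesssim\rho_j^{-1/2}\|u\|_{G_K'}.
\end{equation}
Given $u\in V_h$, set $s_{J+1}=0$ and
\begin{equation}\label{sj}
s_j=\sum_{\nu\in\mathcal N_j}\lambda_\nu(u)\phi_{j,\nu},\qquad
\lambda_\nu(u)=(\pi_{K(\nu)}u)(\nu)+\rho_j^{-1/2}(u-\pi_{K(\nu)}u)(y_\nu).
\end{equation}
Note that $\lambda_\nu(\alpha)=\alpha(\nu)$ for affine $\alpha$. The second term in $\lambda_\nu$ lets a single node steer a whole coarse coefficient, which will keep $EB$ sparse. Define
\begin{equation}\label{H}
(Hu)(y)=\begin{cases}
\rho_j^{1/2}(s_j-s_{j+1})(\nu),&y=y_\nu,\ \nu\in\mathcal N_j,\\
(u-s_{j+1})(y),&y\text{ a sample node of level }j,\\
\bigl(Z(u-\F s_{j_0})\bigr)(y),&y\text{ a fine node}.
\end{cases}
\end{equation}
For $K\in\mathcal K_j$, let $G_K^*$ be the union of the $G_{K'}$ with $K'\in\mathcal K_j\cup\mathcal K_{j+1}$ and $K'\subset K^*$. By \eqref{C0}, the values of $Hu$ on $G_K$ depend only on the values of $u$ on $G_K^*$.

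We need three estimates. The first is standard in multilevel theory \cite{Os}, and the second is the $L^2$ case of an estimate of Dorronsoro \cite{Do}. Sums over $j,K$ run over $j_0\le j\le J$ and $K\in\mathcal K_j$.

\begin{lemma}\label{est}
\begin{enumerate}[\rm(a)]
\item For $w_j\in S_j$, with norms taken over $\R^3$,
\[
\Bigl\|\nabla\sum_jw_j\Bigr\|_{L^2}^2+\sum_j\rho_j^{-2}\Bigl\|\sum_{k\le j}w_k\Bigr\|_{L^2}^2\lesssim\sum_j\rho_j^{-2}\|w_j\|_{L^2}^2 .
\]
\item If $v\in H^1(\R^3)^3$ and $\alpha_K$ is its best affine approximation in $L^2(K^*)$, then
\[
\sum_{j,K}\rho_j^{-2}\|v-\alpha_K\|_{L^2(K^*)}^2\lesssim\|\nabla v\|^2_{L^2(\R^3)}.
\]
\item If $v\in V_h$ or $v\in S_{j_0}$, and the $\alpha_K$ are any affine fields, then
\[
\sum_{j,K}\|v-\alpha_K\|_{G_K^*}^2\lesssim|v|_1^2+\sum_{j,K}\rho_j^{-2}\|v-\alpha_K\|^2_{L^2(\Omega\cap K^*)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $c_j=\rho_j^{-1}\|w_j\|_{L^2}$. For $j\le k$, integration by parts on each $k$-cube and inverse inequalities give $|\int\nabla w_j:\nabla w_k|\lesssim(\rho_j/\rho_k)^{1/2}c_jc_k$. Also $\rho_j^{-1}\|\sum_{k\le j}w_k\|_{L^2}\le\sum_{k\le j}(\rho_k/\rho_j)c_k$. Both bounds follow from Young's convolution inequality.

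(b) Split $v$ at frequency $\rho_j^{-1}$ and apply the Bramble-Hilbert lemma to the low-frequency part. The sum at level $j$ is then $\lesssim\int\min\{\rho_j^2|\omega|^4,\rho_j^{-2}\}|\hat v(\omega)|^2d\omega$. The sum of these weights over $j$ is $\lesssim|\omega|^2$.

(c) For a coarse node $y$ of level $j$, let $\bar v_y$ be the mean of $v$ over $\Bl_y=\Bl(y,4^{j-1})$. This ball lies in the subcube of $y$. In three dimensions, Poincar\'e's inequality shows that the means over $\Bl(y,t)$ and $\Bl(y,t/2)$ differ by $\lesssim t^{-1/2}\|\nabla v\|_{L^2(\Bl(y,t))}$. By an inverse inequality, $v(y)$ differs from the mean over $\Bl(y,1)$ by $\lesssim\|\nabla v\|_{L^2(\Bl(y,4))}$. Telescoping and the Cauchy-Schwarz inequality give
\[
|v(y)-\bar v_y|^2\lesssim\sum_{t=2,4,8,\dots,4^{j-1}}t^{-1/2}\|\nabla v\|^2_{L^2(\Bl(y,t))}.
\]
For fixed $t$, the balls that occur here have bounded overlap over all levels together, because the corresponding subcube centers are at least $2t$ apart. Thus $\sum_{y\in G}|v(y)-\bar v_y|^2\lesssim|v|_1^2$. Next, $\alpha_K(y)$ is the mean of $\alpha_K$ over $\Bl_y$, and $|\Bl_y|\simeq\rho_j^2$. So $|\bar v_y-\alpha_K(y)|^2\lesssim\rho_j^{-2}\|v-\alpha_K\|^2_{L^2(\Bl_y)}$. The balls $\Bl_y$ of one level are disjoint, and each $y$ lies in boundedly many sets $G_K^*$. Summation proves (c).
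\end{proof}

The next lemma contains part (i) of Proposition \ref{prop}.

\begin{lemma}\label{lemH}
Let $\xi=Hu$. Then $\|\xi\|\simeq|u|_1$. If $\xi^0\in V_h$ agrees with $\xi$ at the fine nodes and vanishes on $G$, then
\begin{equation}\label{ident}
Bu=B\xi^0+\sum_jBw_j,\qquad\text{where}\quad w_j=\rho_j^{-1/2}\sum_{\nu\in\mathcal N_j}\xi(y_\nu)\phi_{j,\nu}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The identity.} Let $\nu$ be a Lagrange node of a closed $j$-cube that meets $\bar\Omega$. If $\nu\in\mathcal N_j$, then $s_j(\nu)=w_j(\nu)+s_{j+1}(\nu)$ by \eqref{H}. Otherwise $\supp\phi_{j,\nu}$ meets $\Gamma_D$, and all three terms vanish, the last by \eqref{nest}. By downward induction,
\begin{equation}\label{tel}
s_j=\sum_{k\ge j}w_k\quad\text{on every closed $j$-cube that meets }\bar\Omega .
\end{equation}
In particular $s=\sum_kw_k$ equals $s_{j_0}$ on $\bar\Omega$. Hence $\xi^0=Z(u-\F s)$ and $B\xi^0=Bu-Bs$, which is \eqref{ident}.

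\emph{The upper bound.} By \eqref{ls}, $|\lambda_\nu(u)|\lesssim\rho_j^{-1/2}\|u\|_{G_{K(\nu)}}$. The set $G_K$ has boundedly many control nodes and at most $\rho_j$ sample nodes, so $\|Hu\|_{G_K}\lesssim\|u\|_{G_K^*}$ for arbitrary nodal data.

Suppose that $j<J$ and that $K^*$ misses $\Gamma_D$. Consider a basis function of level $j+1$ that is nonzero at a point where the rows in $G_K$ evaluate $s_{j+1}$. Its support lies in $K^*$ and meets $\bar\Omega$, by \eqref{C0} and \eqref{nest}. Its node therefore belongs to $\mathcal N_{j+1}$. It follows that the rows in $G_K$ annihilate affine data. For these $K$, take $\alpha_K$ from Lemma \ref{est}(b), applied to an extension $\tilde u$ of $u$ with $\|\nabla\tilde u\|_{L^2(\R^3)}\lesssim|u|_1$.

For all other $K$ put $\alpha_K=0$. In this case $\dist(x,\Gamma_D)\lesssim\rho_j$ on $K^*$. The terms $\rho_j^{-2}\|u\|^2_{L^2(\Omega\cap K^*)}$ of these cubes thus sum to at most a constant times
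\[
\int_\Omega\frac{|u|^2}{\dist(x,\Gamma_D)^2}\,dx\lesssim|u|_1^2 .
\]
This is Hardy's inequality for functions vanishing on a closed polygonal part of the boundary of a Lipschitz domain \cite{EHR}. Like the extension bound, it is invariant under dilation. Lemma \ref{est}(c) now gives $\|\xi\|_G^2\lesssim\sum_{j,K}\|u-\alpha_K\|^2_{G_K^*}\lesssim|u|_1^2$.

Each nodal value $(u-\F s_{j_0})(y)$ is a combination, with bounded coefficients, of values of $u$ at bounded distance from $y$. Unless $y$ is at bounded distance from $\Gamma_D$, the combination annihilates constants, by \eqref{fortin}. In either case it is $\lesssim\|\nabla u\|_{L^2(\Omega\cap\Bl(y,C))}$ for some constant $C$. Hence $\|\xi^0\|\lesssim\|u-\F s_{j_0}\|\lesssim|u|_1$.

\emph{The lower bound.} We have $\sum_j\rho_j^{-2}\|w_j\|^2_{L^2}\lesssim\|\xi\|^2$, so $\|\nabla s\|_{L^2(\R^3)}\lesssim\|\xi\|$ by Lemma \ref{est}(a). Now let $\alpha_K$ be the best affine approximation of $s$ in $L^2(K^*)$, and put
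\[
\delta_K=\rho_j^{-1}\Bigl\|s-\alpha_K-\sum_{k\le j}w_k\Bigr\|_{L^2(K^*)} .
\]
By Lemma \ref{est}(a,b), $\sum_{j,K}\delta_K^2\lesssim\|\xi\|^2$. By \eqref{tel} and an inverse inequality, $|s_{j+1}-\alpha_K|\lesssim\rho_j^{-1/2}\delta_K$ on $K$ and at each $\nu$ with $K(\nu)=K$. Write $v=u-\alpha_K$. At the sample and control nodes of $G_K$, respectively, \eqref{H} reads
\begin{align*}
v(y)&=\xi(y)+(s_{j+1}-\alpha_K)(y),\\
v(y_\nu)&=\xi(y_\nu)+\rho_j^{1/2}(s_{j+1}-\alpha_K-\pi_Kv)(\nu)+(\pi_Kv)(y_\nu).
\end{align*}
The first line gives $\|v\|_{G_K'}\lesssim\|\xi\|_{G_K}+\delta_K$. The second line and \eqref{ls} extend this bound to $\|v\|_{G_K}$. Applying Lemma \ref{est}(b,c) to $s$, we obtain $\|u-s\|_G\lesssim\|\xi\|$. Also, \eqref{fortin} and inverse inequalities give $|\F s|_1+\|\F s-I_hs\|\lesssim\|\xi\|$. The representation
\[
u=\F s+\xi^0+\sum_{y\in G}\zeta_y\bigl((u-\F s)(y)\bigr)
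\]
now yields $|u|_1\lesssim\|\xi\|$.
\end{proof}

\subsection{Moving sources toward $\Gamma$}
The unknowns will be ordered by a front that starts at $\Gamma$ and sweeps through $\Omega$. We need fields that carry a unit source at $x$ out of $\Omega$ while staying well inside the region swept before $x$.

Fix a triangulation of $\bar\Omega$ into closed tetrahedra $\Delta_1,\Delta_2,\dots$, independent of the mesh and dilated with $\Omega$. Arrange that $\Delta_1$ has a face $F_1$ inside a flat part of $\Gamma$, and that each later $\Delta_l$ shares a face $F_l$ with an earlier tetrahedron. Place a small closed ball $\Bl_l$ just beyond the centroid of $F_l$, so that
\[
\hat\Delta_l=\Delta_l\cup\conv(F_l\cup\Bl_l)
\]
is convex. We require that $\hat\Delta_l\setminus\Delta_l$ lie in the earlier tetrahedron if $l>1$, and outside $\bar\Omega$ if $l=1$. All these balls may be given the radius $2\eta N$, with a constant $\eta>0$.

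For $x\in\bar\Omega$ let $l(x)$ be the least $l$ with $x\in\Delta_l$. Let $d_l$ be the signed distance to the plane of $F_l$, nonnegative on $\Delta_l$. Number the elements $T_1,T_2,\dots$ so that their barycenters $x_i$ have lexicographically nondecreasing keys $\bigl(l(x_i),\lfloor d_{l(x_i)}(x_i)\rfloor\bigr)$.

Say that an open ball lies \emph{behind} $x$ if it is contained in $\conv(\{x\}\cup\Bl_{l(x)})$, or in $\hat\Delta_k$ for some $k<l(x)$. Such a ball meets $\partial\Omega$ at most in $F_1$, so it misses $\Gamma_D$. Furthermore,
\begin{equation}\label{behind}
\Bl(x_{i'},1)\text{ lies behind }x_i\quad\Longrightarrow\quad i'<i .
\end{equation}
Indeed, $l(x_{i'})\le l=l(x_i)$. If equality holds, the ball lies in $\conv(\{x_i\}\cup\Bl_l)$, where $d_l\le d_l(x_i)$. Then $d_l(x_{i'})\le d_l(x_i)-1$.

Use a fixed grid, dilated with $\Omega$, to cut each set $\{x:l(x)=l\}$ into \emph{classes} of diameter less than $\eta N/2$. There are boundedly many classes, and their boundaries lie in boundedly many planes. For a class $W$, choose a rational vector $e'$, independent of $N$, such that $x+Ne'$ is within $\eta N$ of the center of $\Bl_l$ for all $x\in W$. By convexity, $\Bl(x+te',\eta t)$ lies behind $x$ for $0<t\le N$. Choose an integer $k_0$ with $e=k_0e'\in\mathbb Z^3$ and $k_0\eta\ge20C_0+30$. Then
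\begin{equation}\label{cone}
\Bl\bigl(x+te,(20C_0+30)t\bigr)\text{ lies behind }x\qquad(x\in W,\ 0<t\le N/k_0).
\end{equation}
We take $\varepsilon\le1/(16k_0)$ for all classes.

\begin{lemma}\label{transport}
For $x\in\bar\Omega$ and $j_0\le j\le J$ there are fields $v_j^x\in S_j$, depending on $x$ only through its class and its $j$-cube, with the following properties.
\begin{enumerate}[\rm(a)]
\item $\sum_j\dv v_j^x=\varphi^x$ in $\Omega$. Here $\varphi^x$ is bounded, has integral $1$ over $\R^3$, and is supported in $\hat\Delta_{l(x)}$ at bounded distance from $x$.
\item Each point of $\supp v_j^x$ is within $O(\rho_j)$ of $x$ and is the center of a ball of radius $20C_0\rho_j$ behind $x$.
\item For real numbers $f_a$ and a family of points $z_a\in\bar\Omega$ with boundedly many members in each unit cube,
\[
\sum_j\rho_j^{-2}\Bigl\|\sum_af_av_j^{z_a}\Bigr\|^2_{L^2(\R^3)}\lesssim\sum_af_a^2 .
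\]
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one class $W$, with its vector $e$. For a compactly supported scalar function $g$, let $X_jg$ be the piecewise trilinear function whose value at a vertex of the $j$-grid is the mean of $g$ over the eight adjacent $j$-cubes. Then $X_j=\beta_j\otimes\beta_j\otimes\beta_j$, where $\beta_j$ is the one-dimensional analogue, and these operators preserve integrals. Let $\mathcal I$ denote integration from $-\infty$, and set $D_j=\mathcal I(\beta_j-\beta_{j+1})$. The operator
\[
\Theta_j=\bigl(D_j\otimes\beta_j\otimes\beta_j,\ \ \beta_{j+1}\otimes D_j\otimes\beta_j,\ \ \beta_{j+1}\otimes\beta_{j+1}\otimes D_j\bigr)
\]
maps into $S_j$ and satisfies $\dv\Theta_j=X_j-X_{j+1}$.

Consider the locally finite sum $\sum_{I'}\mathcal I(\beta_j\chi_{I'}-\chi_{I'})$ over all intervals $I'$ of level $j$. Its derivative is zero. Its mean over a period is also zero, since $\beta_j\chi_{I'}$ and $\chi_{I'}$ have the same first moment. So the sum vanishes. Subtracting the same identity at level $j+1$ gives $\sum_{I'}D_j\chi_{I'}=0$. Hence $\sum_K\Theta_j\chi_K=0$, where $K$ runs over all $j$-cubes.

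The difference of two neighboring trilinear hat functions is the divergence of a field in $S_j$, obtained by integrating in the direction that joins their nodes. This field is bounded by $\rho_j$ and is supported in the union of the two supports. By adding such fields we can move a hat function along any lattice path. Fix a lattice path from $0$ to $e$ within distance $2$ of the straight segment. Let $\Pi_jg\in S_j$ move every hat function in $X_jg$ along a scaled translate of this path. Then $\dv\Pi_j=(1-\sigma_j)X_j$, where $\sigma_j$ is translation by $\rho_je$. Note that $\sigma_{j+1}=\sigma_j^8$.

Put $q(z)=2z-z^2$ and $\tilde q(z)=(q(z)-q(z^8))/(1-z)$. The polynomial $\tilde q$ has degree $15$ and vanishes at $0$ and at $1$. For $j<J$ define
\begin{equation}\label{Y}
Y_j=\tilde q(\sigma_j)\Pi_j+q(\sigma_{j+1})\Theta_j,\qquad\text{so that}\qquad\dv Y_j=q(\sigma_j)X_j-q(\sigma_{j+1})X_{j+1}.
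\end{equation}
The field $Y_jg$ depends only on the means of $g$ over $j$-cubes, and $|Y_j\chi_K|\lesssim\rho_j$ for each $j$-cube $K$. Since $q(0)=\tilde q(0)=0$, the support of $Y_j\chi_K$ is within $30\rho_j$ of the segment $\{x+te:\rho_j\le t\le16\rho_j\}$ for every $x\in K$. Since $\sum_K\Pi_j\chi_K$ is invariant under $\sigma_j$ and $\tilde q(1)=0$, we also have
\begin{equation}\label{cancel}
\sum_KY_j\chi_K=0 .
\end{equation}
Let $g^x$ be the indicator function of the $j_0$-cube containing $x$, divided by its volume. Put $\varphi^x=q(\sigma_{j_0})X_{j_0}g^x$ and $v_j^x=Y_jg^x$ for $j<J$. By \eqref{cone}, property (b) holds for $j<J$, and $\varphi^x$ is as described in (a).

For $j=J$, fix one point $x'\in W$ in the $J$-cube of $x$. Draw the polygonal line from $x'+\rho_Je$ to $x'+Ne'$, and on to the center of $\Bl_l$. Continue to the center of $\Bl_k$, where $\Delta_k\supset\Bl_l$, and so on until the center of $\Bl_1$ is reached. Let $v_J^x$ move the hat functions in $q(\sigma_J)X_Jg^x$, along lattice paths within $4\rho_J$ of this line, to a hat function supported in $\Bl_1$. The paths have boundedly many steps, since $\rho_J\simeq N$. Property (b) follows from \eqref{cone} on the first leg. On the other legs it follows from $(20C_0+30)\rho_J\le\eta N$ and the convexity of $\Bl_l$ and the $\hat\Delta_k$. As $\Bl_1$ misses $\Omega$, summing \eqref{Y} proves (a).

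To prove (c), let $g=\sum_af_ag^{z_a}$, so that $\|g\|_{L^2}^2\lesssim\sum_af_a^2$. The term $j=J$ is $\lesssim N^{-3}(\sum_a|f_a|)^2\lesssim\sum_af_a^2$, because $|v_J^x|\lesssim N^{-2}$. For the other terms use the orthogonal Haar decomposition $g=\sum_{k=j_0}^Jg_k$. Here $g_k$ is constant on $k$-cubes and, for $k<J$, has mean zero on $(k+1)$-cubes. If $k<j$, then $Y_jg_k=0$. If $k\ge j$, then by \eqref{cancel} the field $Y_jg_k$ vanishes except within $O(\rho_j)$ of the faces of the $k$-cubes. Therefore
\[
\rho_j^{-1}\|Y_jg_k\|_{L^2}\lesssim(\rho_j/\rho_k)^{1/2}\|g_k\|_{L^2},
\]
and Young's convolution inequality completes the proof.
\end{proof}

\subsection{The matrix $E$ and the ordering}
\begin{proof}[Proof of Proposition \ref{prop}]
Part (i) was proved in Lemma \ref{lemH}.

\emph{Part (ii).} For each element $T_i$ take a patch for $\Sigma_i=\conv(\{x_i\}\cup\supp\varphi^{x_i})$. For each coarse node $y$ in this patch, add a patch for $\overline{\Bl(y,4r)}$, and call the union $U_i$. The diameters of the added patches are bounded independently of $j_0$. For large $j_0$ they therefore contain no new coarse node. So $U_i$ is a solvable set of bounded diameter that contains $T_i$, and $Z$ maps fields supported in $U_i$ to fields supported in $U_i$. Define
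\[
\tau(a)=\min\{i:a\in P(U_i)\},\qquad z_a=x_{\tau(a)} .
\]
The point $z_a$ is at bounded distance from $\supp\psi_a$.

Fix $a$, and let $i=\tau(a)$. Let $\mathbf e_a$ be the $a$-th unit vector. The vector
\[
f^a=\mathbf e_a-\Bigl(\int_\Omega\psi_{a'}\varphi^{z_a}\Bigr)_{a'=1}^p
\]
is supported in $P(U_i)$. If $\supp\varphi^{z_a}\subset\bar\Omega$, its sum is zero. Otherwise $l(z_a)=1$ and $\Sigma_i$ meets $F_1\subset\Gamma$. In both cases $f^a=Bu^a$ for some $u^a\in V_h$ supported in $U_i$ with $\|u^a\|\lesssim1$. Define column $a$ of $E$ by
\begin{equation}\label{E}
(E\mathbf e_a)(y)=\begin{cases}
\rho_j^{1/2}\,v_j^{z_a}(\nu),&y=y_\nu,\ \nu\in\mathcal N_j,\\
0,&y\text{ a sample node},\\
(Zu^a)(y),&y\text{ a fine node}.
\end{cases}
\end{equation}
If $v_j^{z_a}(\nu)\ne0$, then $\supp\phi_{j,\nu}$ misses $\Gamma_D$ by Lemma \ref{transport}(b). So for $\xi=E\mathbf e_a$, the field $w_j$ in \eqref{ident} equals $v_j^{z_a}$ in $\Omega$. By \eqref{ident} and Lemma \ref{transport}(a),
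\[
BH^{-1}E\mathbf e_a=f^a+\sum_jBv_j^{z_a}=\mathbf e_a .
\]
The fine rows of $E$ form a matrix with bounded entries and boundedly many nonzeros in each row and column. The control rows are bounded by Lemma \ref{transport}(c), since $\rho_j\sum_\nu|v(\nu)|^2\lesssim\rho_j^{-2}\|v\|^2_{L^2}$ for $v\in S_j$. Thus $\|E\|\lesssim1$.

\emph{Part (iii).} Assign to each velocity node the number
\[
\tau(y)=\begin{cases}
\max\{\tau(a):a\in P(T)\text{ for some element }T\ni y\},&y\text{ fine},\\
\max\{i:x_i\in K^*\},&y\in G_K.
\end{cases}
\]
Order the nodes by increasing $\tau$. Among nodes with equal $\tau$, put the fine nodes first and then the coarse nodes by increasing level, with control nodes before sample nodes within a level. Thus a coarse node waits until the front has passed all of $K^*$. The fine nodes with $\tau(y)=i$ lie at bounded distance from $x_i$, so they form a block of bounded size. Each coarse node forms a block of its own.

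Let $\iota(y)$ be the largest index of an element containing $y$. Since $T_i\subset U_i$, we have $\tau(a)\le i$ for $a\in P(T_i)$. Hence $\tau(y)\le\iota(y)$ at fine nodes. At coarse nodes, $\tau(y)\ge\iota(y)$ by definition.

Apart from $u(y)$ itself, the row of $H$ at $y$ involves only coarse nodes. Suppose that $y$ is fine and that its row involves a node $y'\in G_K$ of level $j$. Then $y$ is within $C_0\rho_j+5r$ of the center of $K$. For large $j_0$ this gives $x_{\iota(y)}\in K^*$, so $\tau(y)\le\tau(y')$. Suppose next that $y\in G_K$ has level $j$. Its row involves nodes of cubes $K'\in\mathcal K_{j+1}$ whose centers are within $9C_0\rho_j$ of the center of $K$. For these cubes $K^*\subset(K')^*$, so their nodes come after $y$. If $y$ is a control node, its row also involves the sample nodes of $K$, and these come after $y$ as well. Hence $H$ is upper triangular.

If row $a$ of $B$ is nonzero at $y'$, then $a\in P(T)$ for some $T\ni y'$. Whether $y'$ is fine or coarse, it follows that
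\begin{equation}\label{causB}
\tau(a)\le\tau(y').
\end{equation}
Now let $(E\mathbf e_a)(y)\neq0$. If $y$ is fine, every element containing $y$ lies in $U_{\tau(a)}$, so $\tau(y)\le\tau(a)$. If $y=y_\nu$, then $\Bl(\nu,20C_0\rho_j)$ lies behind $z_a$ by Lemma \ref{transport}(b). Since $K(\nu)^*\subset\Bl(\nu,19C_0\rho_j)$, \eqref{behind} gives $\tau(y)<\tau(a)$. Together with \eqref{causB}, this shows that a nonzero entry of $EB$ in position $(y,y')$ has $\tau(y)\le\tau(y')$, with strict inequality if $y$ is coarse. So $EB$ is block upper triangular.

\emph{Part (iv).} The fine rows of $H$ and $EB$ have boundedly many nonzeros. At level $j$ there are $O(N^3\rho_j^{-2})$ coarse rows of $H$, each with $O(\rho_j)$ nonzeros. The sample rows of $EB$ are zero. By \eqref{E} and Lemma \ref{transport}, each of the $O(N^3\rho_j^{-3})$ control rows of $EB$ at level $j$ combines boundedly many functionals
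\[
\mu_{K,W}(u)=\sum_{a:\,z_a\in K\cap W}(Bu)_a=\int_\Omega\Psi\dv u,\qquad\Psi=\sum_{a:\,z_a\in K\cap W}\psi_a,
\]
where $K$ is a $j$-cube and $W$ is a class. Let $y$ be a node farther than a suitable constant from $\partial(K\cap W)$. On the support of its basis function, either $\Psi=0$, or $\Psi=1$ and this support misses $\partial\Omega$. In both cases the coefficient of $u(y)$ in $\mu_{K,W}$ is zero, by the divergence theorem. Since $\partial(K\cap W)$ lies in boundedly many planes, $\mu_{K,W}$ has only $O(\rho_j^2)$ nonzero coefficients. The total number of nonzeros in $H$ and $EB$ is therefore
\[
\lesssim N^3+\sum_j\bigl(N^3\rho_j^{-2}\cdot\rho_j+N^3\rho_j^{-3}\cdot\rho_j^2\bigr)\lesssim N^3\simeq m .
\]

The same sum bounds the work. Each patch problem and each field $v_j^x$ costs $O(1)$ operations, and each $\pi_K$ costs $O(\rho_j)$. The coefficients of $\mu_{K,W}$ are obtained in $O(\rho_j^2)$ operations by adding those of the children of $K$. The sums $\sum_{z_a\in K\cap W}f_a$ needed to apply $E$, and the maxima defining $\tau$, are accumulated from children to parents in the same way. Finally, the elements and the nodes are sorted by integer keys of size $O(m)$, which takes $O(m)$ operations.
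\end{proof}

\begin{remark}
The matrices $H$ and $E$ depend only on the geometry, the mesh and the finite element pair. When $\gamma$ changes, only the sum \eqref{Hg} and the small QR factorizations are recomputed. The matrix $A_\gamma$ is never formed. The theorem also covers $Q=M_p$ with continuous pressures, in which case $A_\gamma$ itself is in general dense.
\end{remark}

\section{Application to the coupled system}\label{sec3}
We return to the original scaling. Changing the sign of the first block row of $\bar{\mathcal A}$ gives a symmetric matrix $\mathcal S_\gamma$, to which MINRES can be applied.

\begin{theorem}\label{coupled}
Under the hypotheses of Theorem \ref{main}, suppose that $L_1L_1^T\simeq A_{11}$ and $A_{12}^TA_{11}^{-1}A_{12}\preccurlyeq\vartheta A_{22}$. Let
\[
\mathcal D_\gamma=\diag\bigl(L_1L_1^T,\ L_\gamma L_\gamma^T,\ (1+\gamma)^{-1}Q\bigr).
\]
Then every eigenvalue $\lambda$ of $\mathcal D_\gamma^{-1}\mathcal S_\gamma$ satisfies $c\le|\lambda|\le C$. The positive constants $c$ and $C$ may depend on $\vartheta$, but not on $h$ or $\gamma\ge0$.
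\end{theorem}

\begin{proof}
For a vector $w=(x;y;z)$ put $\kappa_1^2=\|x\|_{A_{11}}^2+\|y\|_{A_\gamma}^2$ and $\kappa_2^2=(1+\gamma)^{-1}\|z\|_Q^2$. By Theorem \ref{main}, $\|w\|_{\mathcal D_\gamma}^2\simeq\kappa_1^2+\kappa_2^2$. The bilinear form of $\mathcal S_\gamma$ is bounded in this norm, by the hypothesis on $A_{12}$ and the inequality $(1+\gamma)\|By\|^2_{Q^{-1}}\lesssim\|y\|^2_{A_\gamma}$.

Testing $\mathcal S_\gamma w$ with $(-x;y;-z)$ gives $\kappa_1^2$. The vector $v=(1+\gamma)^{-1}RQz$ satisfies $z^TBv=\kappa_2^2$ and $\|v\|_{A_\gamma}\lesssim\kappa_2$. So testing with $(0;v;0)$ gives at least $\kappa_2^2-C'\kappa_1\kappa_2$. For a small constant $\delta>0$, the vector $w'=(-x;y+\delta v;-z)$ thus satisfies
\[
(w')^T\mathcal S_\gamma w\gtrsim\|w\|^2_{\mathcal D_\gamma},\qquad\|w'\|_{\mathcal D_\gamma}\lesssim\|w\|_{\mathcal D_\gamma}.
\]
Taking $w$ to be an eigenvector proves the lower bound, and boundedness of the form proves the upper bound.
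\end{proof}

\begin{remark}
For conforming discretizations, the trace theorem provides a value of $\vartheta$ that is independent of $h$. It does depend on the viscosity and the permeability, and it need not be smaller than $1$.

Suppose that the Darcy pressure is discretized by Lagrange elements on a shape-regular mesh, with a scalar permeability that is constant on each element. Each element matrix is then equivalent to a multiple of the Laplacian of the complete graph on its nodes. So $A_{11}$ is equivalent to an SPD diagonally dominant matrix, uniformly in the jumps. By \cite{LPS}, any such matrix of order $n$ is equivalent, with absolute constants, to $L_1L_1^T$, where $L_1$ is a permuted triangular matrix with $O(n)$ nonzeros that can be computed in polynomial time.

With $Q=\diag(M_p)$, one application of $\mathcal D_\gamma^{-1}$ then consists of four sparse triangular solves and a diagonal scaling. By the standard MINRES estimate \cite{ESW}, once the factors are available, reducing the $\mathcal D_\gamma^{-1}$-norm of the residual by a factor $\epsilon$ takes $O((n+m+p)\log(1/\epsilon))$ operations, uniformly in $\gamma$.
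\end{remark}

\section{Conclusions}\label{sec4}
Under the assumptions of section \ref{sec2}, the augmented velocity block has a triangular factor with linear fill-in, linear set-up cost and a condition number bounded in both $h$ and $\gamma$. The superlinear growth reported in \cite{BB22,BB23} is therefore not an intrinsic feature of such blocks.

The result concerns orders of growth. The constants produced by the proof are large, and we report no numerical experiments. We make no claim about threshold dropping, or about robustness with respect to the physical parameters. The proof uses three space dimensions, quasi-uniformity and a nonempty $\Gamma$, so planar problems, graded meshes and fully enclosed flows are not covered. It would be of practical interest to know whether a purely algebraic rule, combined with an ordering of the kind used here, can achieve the same bounds with small constants.

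\end{document}
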